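# High dimensional change-point detection with unknown variances: the exact detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Papagiannouli and Spokoiny proved a power bound for a pivotal, multi-window test for a change of mean in Gaussian data with one unknown variance. We sharpen this bound and allow every observation its own unknown variance, with no bounds or regularity. Our test has explicit thresholds and keeps its level in finite samples. For every dimension $d\ge3$, window length and variance sequence, its power condition is necessary and sufficient up to universal constants. For small levels, when no few observations dominate, it attains the exact detection boundary in fixed or growing dimension. The squared radius is $d/(d-2)$ times the one for known variances, and no valid test improves this factor.

## 1 Introduction

In financial and sensor data the noise level often moves much faster than the mean. A procedure that monitors the mean should not be set off by these movements. It should also draw most of its evidence from the quiet observations, although nobody tells it which ones these are.

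Sun, Papagiannouli and Spokoiny (2022) compare the spanning distance of the complete graph on a scanning window with those of its two halves. For noise $\mathcal N(0,\sigma^2I_d)$, this graph spanning ratio (GSR) reduces to a Fisher statistic, so its thresholds need no training data. Their main theorem gives a separation at which the pooled test has power $1-\beta$. Papagiannouli et al. (2025) keep the same form of bound and extend the method asymptotically to other i.i.d. data.

For a common variance, optimal separation is well understood (Baraud, 2002; Baraud et al., 2003; Enikeeva and Harchaoui, 2019; Liu et al., 2021). The heavy-tailed extensions of Li et al. (2023) and Tang et al. (2026) use a common moment bound. Wu et al. (2023) allow bounded time-varying variances, with an unweighted statistic and an asymptotic level. Feng et al. (2021) show the asymptotic benefit of inverse-norm weights for i.i.d. elliptical data.

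Arbitrary unknown variances have mostly been studied for estimation. Chierichetti et al. (2014) reach the known-variance rate, with the best observation left out, when $d\gtrsim\log n$. Compton and Valiant (2024) reach it up to logarithms for $d\ge2$, and Han et al. (2026) treat $d=1$ through scale mixtures. Estimation bounds do not give optimal tests in high dimension, since detectable changes are much smaller than the estimation error.

This paper determines the attainable power under arbitrary unknown variances. One test achieves both of the following results.

1. **Finite samples.** A change $\delta$ is detectable at level $\alpha$ if and only if an explicit quantity $\mathcal K(\|\delta\|)$ is at least of order $\log(1/\alpha)$ (Theorems 3.4 and 3.7).
2. **Exact constant.** Let $J^{-1}$ be the variance of the best linear estimate of a coordinate of $\delta$ for known variances. As $\alpha\to0$, under a condition on the effective sample size, the boundary is
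$$J\|\delta\|^2=\frac d{d-2}\,\lambda,\qquad\text{where}\quad \lambda-d\log(1+\lambda/d)=2\log(1/\alpha)$$
(Theorems 3.5 and 3.8).

The construction draws on Newton's shell theorem, Rayleigh's test of uniformity, and the minimization of a mixture likelihood ratio over a nuisance parameter, as in Wasserman et al. (2020). A factor of the same form as $(d-2)/d$ occurs in the efficiency of the classical weighted means of Bartlett (1936) and Neyman and Scott (1948), with the number of replicates in the role of $d$.

Section 2 defines the test, Section 3 states the results, and Section 4 compares them with the GSR. Proofs are in the appendices.

## 2 Online change-point detection with unknown variances

We observe
$$Y_i=\mu_i+\sigma_i\xi_i\in\mathbb R^d,\qquad i=1,2,\dots,$$
where the $\xi_i$ are i.i.d. $\mathcal N(0,I_d)$ and the numbers $\sigma_i>0$ are arbitrary and unknown. Under $H_0$ all $\mu_i$ equal one unknown vector. Under $H_1$ they equal $\mu_-$ for $i<\tau$ and $\mu_+=\mu_-+\delta$ for $i\ge\tau$. Random $\sigma_i$ independent of $(\xi_i)$ are covered by conditioning.

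### 2.1 Notation

Except in Theorem 3.8, $d\ge3$. Put $q=d-2$ and $\psi(y)=\frac12\{y-\log(1+y)\}$. The letters $c,C$ denote positive universal constants that may change from line to line.

A window $(t,n)$, with $2\le n<t$, has halves $A_-=\{t-n,\dots,t-1\}$ and $A_+=\{t,\dots,t+n-1\}$. Let $w_i=\sigma_i^{-2}$. For a half $A$, let $A'$ be $A$ without one node of largest $w_i$, and set
$$W_A=\sum_{i\in A}w_i,\qquad W_A'=\sum_{i\in A'}w_i,\qquad \Lambda_A(r)=\sum_{i\in A'}\log\Big(1+\frac{r^2w_i}d\Big).$$
We shorten the subscripts $A_\pm$ to $\pm$ and define
$$J=\frac{W_-W_+}{W_-+W_+},\qquad n_{\rm eff}=\min_{A\in\{A_-,A_+\}}\frac{W_A}{\max_{i\in A}w_i},$$
$$\mathcal K(r)=\min\{d,\ r^2W_-,\ r^2W_+\}\cdot\min\{\Lambda_-(r),\Lambda_+(r)\}.$$

### 2.2 Potential ratio

Fix a half $A$ and a candidate mean $\theta$. Let $\rho_i=\|Y_i-\theta\|$ and $k_i=\#\{j\in A:\rho_j\le\rho_i\}$. For $u\in\mathbb R^d$ and $h=\|u-\theta\|$, put
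$$\ell_i(\theta,u)=\Big(\frac{\max(\rho_i,h)}{\|Y_i-u\|}\Big)^{q},\qquad N_\theta(h)=\sum_{i\in A}\frac{h^2}{h^2+\rho_i^2},\qquad \pi_\theta(u)=\frac{N_\theta'(h)}{\omega_dh^{d-1}(1+N_\theta(h))^2},$$
where $\omega_d$ is the area of the unit sphere. Polar coordinates give $\int\pi_\theta\le1$.

**Definition 2.1.** The potential ratio is $R_{\rm pot}=\inf_\theta\log\{E_-(\theta)E_+(\theta)\}$, where
$$E_A(\theta)=\frac14+\frac14\int\prod_{i\in A}\ell_i(\theta,u)\,\pi_\theta(u)\,du+\sum_{\{i,j\}\subset A}\frac{\ell_i(\theta,Y_j)}{\max(k_i,k_j)^3}.$$

The last sum runs over the edges of the complete graph on $A$, and its terms are symmetric in $i,j$. For distinct data points, $E_A$ is jointly lower semicontinuous in $\theta$ and the data. The infima and suprema we use are therefore measurable.

### 2.3 Directional spanning ratio

A *design* consists of integers $B\ge2$ with $\lfloor d/B\rfloor\ge6$, $b\in[1,B]$, $m\in[2,n]$ and $j_\pm\in[0,n]$, where $j_\pm=0$ unless $m=2$. For each design, proceed as follows.

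1. Cut the coordinates into $B$ blocks of sizes $\lfloor d/B\rfloor$ or $\lceil d/B\rceil$. Let $Y_i'\in\mathbb R^k$ be block $b$ of $Y_i$ and $Y_i''\in\mathbb R^p$ the rest.
2. In each half $A$, compute $E_A$ in dimension $k$ from the $Y_i'$, and set
$$\mathcal C_A=\{\theta:E_A(\theta)\le e^k\},\qquad \hat w_i=1\Big/\sup_{\theta\in\mathcal C_A}\|Y_i'-\theta\|^2.$$
If some weight is not in $(0,\infty)$, use equal weights.
3. Rank the nodes of $A_\pm$ by decreasing weight, breaking ties by time. If $j_\pm=0$, form $m$ groups according to the rank modulo $m$. Otherwise group 1 is the node of rank $j_\pm$ and group 2 is the rest.
4. Let $X_g$ be the $\hat w$-weighted mean of the $Y_i''$ in group $g$ of $A_+$, minus that in group $g$ of $A_-$. With $U_g=X_g/\|X_g\|$, put
$$y=\Big(m-1-\frac1m\sum_{g<g'}\|U_g-U_{g'}\|^2\Big)_+=\Big(\frac1m\Big\|\sum_gU_g\Big\|^2-1\Big)_+.$$

Thus $y$ is large when the complete graph on the directions has a small spanning distance.

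**Definition 2.2.** $R_{\rm dir}$ is the maximum of $p\,\psi(y)-(B+m+j_-+j_+)$ over all designs. It equals $-\infty$ if $d<12$.

### 2.4 Thresholds for the online detection

Choose any family of windows and levels with $\sum\alpha_{t,n}\le\alpha_{\rm total}<1$. For all windows of an infinite stream one may take $\alpha_{t,n}=\alpha_{\rm total}/t^3$. Set
$$T_n(t)=\max(R_{\rm pot},R_{\rm dir})-\log(2/\alpha_{t,n}),\qquad \mathbb T=\sup_{t,n}T_n(t).$$
If $T_n(t)>0$, an alarm is raised at time $t+n-1$.

## 3 Theoretical properties

### 3.1 Properties of the two ratios

**Proposition 3.1.** If the nodes of $A$ have a common mean $\mu$, then $\mathbb EE_A(\mu)\le1$. Under $H_0$, for all variances and all $z>0$,
$$\mathbb P(R_{\rm pot}>z)\le e^{-z},\qquad\mathbb P(R_{\rm dir}>z)\le e^{-z}.$$

Away from the true mean, $E_A$ is uniformly large.

**Proposition 3.2.** Let the nodes of $A$ have a common mean $\mu$, and put $Z(r)=\inf_{\|\theta-\mu\|\ge r}\log E_A(\theta)$.

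(a) There are universal $c_1,C_1>0$ such that, if $\Lambda_A(r)\ge C_1$, then
$$\mathbb P\{Z(r)<c_1d\Lambda_A(r)\}\le e^{-c_1d\Lambda_A(r)}.$$

(b) Along any sequence with $\Lambda_A(r)\to\infty$ and $\max_{i\in A}r^2w_i/d\to0$,
$$Z(r)\ge(1-o_P(1))\,\tfrac q2\Lambda_A(r).$$

### 3.2 Quality of the test

#### 3.2.1 Level for multiple windows

Proposition 3.1 and a union bound give the level.

**Corollary 3.3.** Under $H_0$, $\mathbb P(\mathbb T>0)\le\alpha_{\rm total}$ for every mean and every variance sequence.

#### 3.2.2 Power for multiple windows

From now on $(\tau,n)$ is a scanned window centered at the change-point, $\alpha=\alpha_{\tau,n}$ and $L=\log(1/\alpha)$.

**Theorem 3.4 (Power of the test).** There is a universal $C_0$ with the following property. For all $d\ge3$, all variances and all $\beta\in(0,1)$, if some such window satisfies
$$\mathcal K(\|\delta\|)\ge C_0\log\frac2{\alpha\beta},\tag{3.1}$$
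then $\mathbb P(\mathbb T>0)\ge\mathbb P(T_n(\tau)>0)\ge1-\beta$.

When many windows are scanned, the individual levels are small. In that regime we obtain the exact constant. Let $\lambda>0$ solve $d\,\psi(\lambda/d)=L$. Elementary bounds on $\psi$ give
$$2\max(\sqrt{dL},L)\le\lambda\le2\sqrt{dL}+2L.\tag{3.2}$$
With known variances, the chi-squared test has the boundary $J\|\delta\|^2=\lambda$ as $\alpha\to0$.

**Theorem 3.5 (Exact boundary).** Consider a sequence of problems in which all parameters, including $d\ge3$, may vary, with
$$\alpha\to0,\qquad \frac{n_{\rm eff}}{1+L/d}\to\infty.\tag{3.3}$$
If $J\|\delta\|^2\ge\gamma\frac d{d-2}\lambda$ for a fixed $\gamma>1$, then $\mathbb P(T_n(\tau)>0)\to1$.

The full test involves global optimization over $\theta$, and we make no claim about its running time. In high dimension a simpler version has the same cost as the GSR. It reads variances from pairwise distances, an idea of Chierichetti et al. (2014).

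**Proposition 3.6.** Omit $R_{\rm pot}$, keep only the designs with $B=m=2$ and $j_\pm\le2$, and use $\hat w_i=1/\min_{j\in A\setminus\{i\}}\|Y_i'-Y_j'\|^2$. This test costs $O(n^2d)$ operations per window and satisfies Corollary 3.3. It satisfies Theorem 3.4 whenever $d\ge C\log(2n/(\alpha\beta))$.

#### 3.2.3 Minimum radius

Call a test based on the window *valid* if its level is at most $\alpha$ for all common means and all variances. The first lower bound holds for each variance sequence separately, even if the test is tailored to that sequence.

**Theorem 3.7.** Let $\alpha\le1/8$, and fix the variances and $r>0$. If a valid test has power at least $1/2$ at these variances for all $\mu_\pm$ with $\|\delta\|\ge r$, then $\mathcal K(r)\ge cL$.

Hence (3.1) is optimal up to the value of $C_0$ whenever $\alpha\le1/8$ and $\alpha\le\beta\le1/2$. The second lower bound matches Theorem 3.5.

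**Theorem 3.8.** Let $n\to\infty$, $\alpha\to0$ and $L=o(nd)$, where $d\ge1$ is fixed or tends to infinity. Let $\Gamma>0$ satisfy $\Gamma\lim(d-2)_+/d<1$. There is $\bar v<\infty$ such that, for every sequence of valid tests, the power tends to zero along some alternatives with
$$1\le\sigma_i^2\le\bar v,\qquad J\|\delta\|^2\ge\Gamma\lambda.$$

These alternatives satisfy (3.3), so the factor $d/(d-2)$ is exact. For $d\le2$ every $\Gamma$ is allowed, and no finite factor suffices.

## 4 Comparison of detection power

**Rate.** Write $L'=\log(2/(\alpha\beta))$. If $n_{\rm eff}\ge\max(2,L'/d)$, then (3.1) follows from
$$J\|\delta\|^2\ge C_2(\sqrt{dL'}+L')\tag{4.1}$$
for a large universal $C_2$. To see this, put $s=(\sqrt{dL'}+L')/d\le2n_{\rm eff}$ and $u_i=sw_i/(2W_A)\le1$. Since $W_A\ge J$, we have $\|\delta\|^2w_i/d\ge2C_2u_i$. Concavity and $W_A'\ge W_A/2$ give $\Lambda_A(\|\delta\|)\ge\frac s4\log(1+2C_2)$. Hence $\mathcal K(\|\delta\|)\ge\frac{L'}4\log(1+2C_2)$.

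**Constant variance.** Here $J=n/(2\sigma^2)$ and $n_{\rm eff}=n$. Read the residual term in the theorem of Sun et al. (2022) as a non-centrality parameter, as its proof does. At the centered window, that theorem then requires $n\|\delta\|^2/\sigma^2$ to be of order at least $d$. Condition (4.1) has the optimal order $\sqrt d$, although our test does not assume equal variances.

**Varying variance.** Let one $\sigma_i$ tend to infinity with everything else fixed. The GSR tends to $(2n-1)/(n-1)$, which corresponds to the Fisher value 1. Its power at the usual levels therefore tends to zero, however large $\delta$ is. In $J$ and $\mathcal K$, only the contribution of that one observation disappears.

## Conclusion

For spherical Gaussian noise, ignorance of all the variances multiplies the squared detection radius by exactly $d/(d-2)$ under (3.3). The loss vanishes in high dimension. Without (3.3), $\mathcal K$ still describes the attainable power up to constants. As in Sun et al. (2022), the lower bounds concern one window at its assigned level. We have not optimized the allocation of levels across windows.

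## Appendix A. Properties of the ratios

For $U$ uniform on the unit sphere of $\mathbb R^d$ and a unit vector $e$, we use the standard bounds
$$\mathbb E\exp\langle z,U\rangle\le\exp\{\|z\|^2/(2d)\},\qquad\mathbb P(\langle U,e\rangle\ge y)\le\exp(-dy^2/2)\quad(y\ge0).\tag{A.1}$$

**Lemma A.1.** Let $f_\nu(a)=\mathbb E\|U-ae\|^{-\nu}$ for $a\ge0$.

(a) $f_q(a)=\max(1,a)^{-q}$, and $f_\nu\le1$ for $0<\nu\le q$.

(b) For $0<\nu<q$ and $a\le1$, $\ \log f_\nu(a)\le-\dfrac{\nu(q-\nu)a^2}{2d(1+a)^2}$.

(c) $f_{q/2}(a)\le(1+a^2)^{-d/288}$ for all $a\ge0$.

*Proof.* Part (a) is Newton's shell theorem, followed by Jensen's inequality.

For (b), let $a<1$ and $K=\nu(q-\nu)/(1+a)^2$. Since $\Delta\|z\|^{-\nu}=-\nu(q-\nu)\|z\|^{-\nu-2}$, we have
$$(s^{d-1}f_\nu'(s))'\le-Ks^{d-1}f_\nu(s),\qquad 0\le s\le a.$$
So $f_\nu$ decreases there, and integration gives $f_\nu'(s)\le-Ksf_\nu(s)/d$. A second integration proves (b). Fatou's lemma covers $a=1$.

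As $q\ge d/3$, part (b) gives $f_{q/2}(a)\le\exp(-da^2/288)$ for $a\le1$. For $a>1$, use $f_\nu(a)=a^{-\nu}f_\nu(1/a)$ and $\log(1+a^2)\le2\log a+a^{-2}$. ∎

**Lemma A.2.** Let $Q,Q_i$ be i.i.d. with law $\chi_d^2/d$. Then $\mathbb EQ^s\le e^{s^2/d}$ for $s\ge0$, and $\|1/Q\|_{L^{d/3}}\le23$. For $x_i\ge0$, put $\Lambda=\sum\log(1+x_i)$ and $M=\sum\log(1+x_i/Q_i)$. Then
$$\mathbb P(M<\Lambda/4)\le e^{-d\Lambda/8},\qquad\mathbb P(M>23\Lambda+y)\le e^{-dy/3}.$$

*Proof.* The moment bounds follow from $\mathbb EQ^s=(d/2)^{-s}\Gamma(d/2+s)/\Gamma(d/2)$ and $\log v-1/v\le(\log\Gamma)'(v)\le\log v$.

With $\omega=x/(1+x)$, convexity in $\log Q$ gives $\log(1+x/Q)\ge\log(1+x)-\omega\log Q$. Since $\omega^2\le\log(1+x)$,
$$\mathbb E(1+x/Q)^{-d/2}\le(1+x)^{-d/2}e^{d\omega^2/4}\le(1+x)^{-d/4}.$$
Minkowski's inequality gives $\mathbb E(1+x/Q)^{d/3}\le(1+23x)^{d/3}\le(1+x)^{23d/3}$. Multiply over $i$ and apply Markov's inequality. ∎

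**Proof of Proposition 3.1.** Given the radii $\|Y_i-\mu\|$, the directions of the $Y_i-\mu$ are independent and uniform, while $\pi_\mu$ and the ranks $k_i$ are fixed. By Lemma A.1(a), each $\ell_i(\mu,u)$ has conditional mean one. So does $\ell_i(\mu,Y_j)$, by conditioning also on $Y_j$. Thus
$$\mathbb EE_A(\mu)\le\tfrac12+\sum_{k\ge2}(k-1)k^{-3}<1.$$
The halves are independent, so Markov's inequality gives the bound for $R_{\rm pot}$.

Fix a design and condition on the $Y_i'$. Under $H_0$ the $X_g$ are independent centered spherical Gaussian vectors, so the $U_g$ are i.i.d. uniform. Let $S=m^{-1/2}\sum U_g$. By (A.1), $\mathbb Ee^{\langle z,S\rangle}\le e^{\|z\|^2/(2p)}$. Integrating over $z\sim\mathcal N(0,spI_p)$ gives $\mathbb Ee^{sp\|S\|^2/2}\le(1-s)^{-p/2}$ for $0<s<1$. The choice $s=v/(1+v)$ yields $\mathbb P(y\ge v)\le e^{-p\psi(v)}$ for $v>0$.

A union bound finishes the proof, since $e^{-(B+m+j_-+j_+)}$ sums to less than one over all designs. This argument works for any positive weights computed from the $Y_i'$. ∎

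For the rest of this appendix, let $A=\{1,\dots,n\}$, $\mu=0$ and $w_1\ge w_2\ge\cdots$. Fix $r>0$ and write
$$R_i=\|Y_i\|,\qquad U_i=Y_i/R_i,\qquad x_i=r^2w_i/d,\qquad a_i=r/R_i.$$
Then $a_i^2=x_i/Q_i$ with $Q_i$ as in Lemma A.2. Sums and products run over $i\ge2$. Put
$$\Lambda=\Lambda_A(r),\qquad M=\sum\log(1+a_i^2),\qquad\Theta=\{r\le\|\theta\|\le2r\},$$
$$G(\theta)=\sum\log\frac{\max(\|Y_i-\theta\|,\|\theta\|)}{R_i}.$$
For each fixed $\theta$,
$$\mathbb E\big[e^{-\nu G(\theta)}\mid(R_i)\big]\le\prod f_\nu(\|\theta\|/R_i).\tag{A.2}$$
The next lemma turns this pointwise control into a uniform bound on $E_A$.

**Lemma A.3.** Let $\Lambda\ge C$ and $0<\varepsilon\le1/2$. With probability at least $1-Ce^{-c\varepsilon^2d\Lambda}$, all $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le\varepsilon r$ satisfy
$$\log E_A(\theta)\ge qG(\theta')-C\varepsilon d\Lambda-d\log(C/\varepsilon)-\tfrac d2\log(1+x_2)-2\log\Lambda.$$

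*Proof.* **Step 1: a good event.** Let $F=\{i\ge2:R_i>6r\}$ and $\eta=\varepsilon/\sqrt{1+x_2}$. We show that the following hold with the stated probability:

- (i) $\Lambda/4\le M\le24\Lambda$ and $\sum\log(1+\eta^2a_i^2)\le24\varepsilon^2\Lambda$;
- (ii) $\|\sum_Fa_iU_i\|\le40\Lambda$;
- (iii) $D(\theta):=\sum\min(\rho_i/r,r/\rho_i)^2\ge1/64$ for all $\theta\in\Theta$.

Lemma A.2 gives (i), because $\sum\eta^2x_i\le\varepsilon^2\sum x_i/(1+x_i)\le\varepsilon^2\Lambda$. Condition on radii satisfying (i). Then
$$|A\setminus F|\le1+37M\le C\Lambda,\qquad\sum_Fa_i^2\le2M\le48\Lambda.\tag{A.3}$$
By (A.1) and a $\frac12$-net of the sphere, (ii) fails with probability at most $5^de^{-400d\Lambda/96}\le e^{-d\Lambda}$.

For (iii) there are three cases. If $R_i\le r/2$ for some $i\ge2$, then $D\ge4/25$ on $\Theta$. If $\sum_Fa_i^2\ge1$, then $D\ge9/16$, since $r\le\rho_i\le4R_i/3$ on $F$. Otherwise the number $n_0$ of indices $i\ge2$ with $r/2<R_i\le6r$ satisfies $1+n_0\log5\ge\Lambda/4$. These indices have $\rho_i\le8r$, so $D(\theta)<1/64$ would force $\rho_i<r/8$ for all of them. Their directions would then have pairwise inner products at least $1/2$. By (A.1), this has probability at most $e^{-d(n_0-1)/8}$.

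**Step 2: continuity of $G$.** A term with $i\notin F$ is $(1/r)$-Lipschitz on $\Theta$. On the ball $\|\theta\|\le2r$, a term with $i\in F$ equals $\log(\|Y_i-\theta\|/R_i)$. Its gradient at zero is $-a_iU_i/r$, and its Hessian has norm at most $9a_i^2/(4r^2)$. By (ii) and (A.3), $G$ is $(C\Lambda/r)$-Lipschitz on $\Theta$. Hence $G(\theta)\ge G(\theta')-C\varepsilon\Lambda$.

**Step 3: the integral.** Restrict $u$ to the ball $\mathcal B=\{\|u\|\le\eta r\}$. Then $h=\|u-\theta\|\in[r/2,5r/2]$ and $h\ge(1-\eta)\|\theta\|$. By (A.3), $N_\theta(h)\le C\Lambda$. By (iii),
$$hN_\theta'(h)\ge2\sum\frac{h^2\rho_i^2}{(h^2+\rho_i^2)^2}\ge cD(\theta)\ge c.$$
Therefore $|\mathcal B|\inf_{\mathcal B}\pi_\theta\ge(c\eta)^d\Lambda^{-2}$.

The triangle inequality gives $\ell_1\ge2^{-q}$. For $i\ge2$, the ratio $\max(\rho_i,h)/\max(\rho_i,\|\theta\|)$ is at least $1-\eta$, and it equals one on $F$. The average of $\log\|Y_i-u\|$ over $\mathcal B$ is at most $\frac12\log(R_i^2+\eta^2r^2)$. Jensen's inequality now gives
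$$\log E_A(\theta)\ge q\Big\{G(\theta)-C\eta\Lambda-\tfrac12\sum\log(1+\eta^2a_i^2)\Big\}-d\log(C/\eta)-2\log\Lambda.$$
Insert (i), Step 2 and the value of $\eta$. ∎

**Proof of Proposition 3.2(a).** We first show that, for $\Lambda\ge C$,
$$\mathbb P\Big(\inf_\Theta\log E_A<cd\Lambda\Big)\le Ce^{-cd\Lambda}.\tag{A.4}$$
Let $\varepsilon$ be a small universal constant, and let $\Theta_\varepsilon\subset\Theta$ be an $\varepsilon r$-net with at most $(5/\varepsilon)^d$ points.

Suppose first that $\log(1+x_2)\le\varepsilon\Lambda$. Given radii with $M\ge\Lambda/4$, (A.2) and Lemma A.1(c) show that each $\theta'\in\Theta_\varepsilon$ has $qG(\theta')\ge d\Lambda/1152$, except with probability $e^{-d\Lambda/2304}$. A union bound and Lemma A.3 give (A.4), on choosing $\varepsilon$ small and then $\Lambda$ large.

Suppose next that $\log(1+x_2)>\varepsilon\Lambda$, so that $x_2\ge e^{\varepsilon\Lambda/2}$ for large $\Lambda$. For $j=1,2$, Lemma A.2 gives
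$$\mathbb P(R_j>rx_2^{-1/4})\le\mathbb P(Q>x_2^{1/2})\le e^dx_2^{-d/2}.$$
Outside these events, $\rho_1,\rho_2\in[r/2,5r/2]$ on $\Theta$. If also $M\le24\Lambda$, then $k_1,k_2\le C\Lambda$ by (A.3). The edge $\{1,2\}$ then contributes at least $(x_2^{1/4}/4)^q(C\Lambda)^{-3}$ to $E_A(\theta)$. This again gives (A.4).

Finally, if $\Lambda\ge1$, then $\sum x_i\ge1$, and
$$\Lambda_A(2r)-\Lambda_A(r)\ge\log4\sum\frac{x_i}{1+x_i}\ge\log2.$$
We may therefore sum (A.4) over the radii $2^jr$, $j\ge0$. ∎

**Proof of Proposition 3.2(b).** For fixed $j$, we have $\Lambda_A(2^jr)\sim4^j\Lambda$. Choose $j_0$ with $c_14^{j_0}\ge1$. Part (a) handles $\|\theta\|\ge2^{j_0}r$. The finitely many remaining shells all satisfy the hypotheses, so it suffices to treat $\Theta$.

Fix $\varepsilon$ and let $H=\sum a_i^2\mathbf 1\{a_i\le\varepsilon/2\}$. Uniformly in $d\ge3$, as $v\to0$,
$$\mathbb E[Q^{-1}\mathbf 1\{Q\ge v\}]=\frac dq\,\mathbb P(\chi_q^2\ge dv)\sim\frac dq.$$
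Hence $\mathbb EH\sim d\Lambda/q\to\infty$. As $\operatorname{Var}H\le\mathbb EH$, we get $H=(1+o_P(1))d\Lambda/q$.

Apply (A.2) with $\nu=\varepsilon q$. Bound the factors with $a_i\le\varepsilon/2$ by Lemma A.1(b), and the others by one. Except with probability $(5/\varepsilon)^de^{-\varepsilon^2d\Lambda}=o(1)$,
$$\min_{\Theta_\varepsilon}qG\ge\frac{q^2(1-\varepsilon)}{2d(1+\varepsilon)^2}H-\varepsilon d\Lambda.$$
Lemma A.3 yields $\inf_\Theta\log E_A\ge(1-C\varepsilon-o_P(1))q\Lambda/2$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

## Appendix B. Power of the test

Given the $Y_i'$, the weighted mean of a group $\mathcal G$ is spherical Gaussian with coordinate variance
$$v_{\mathcal G}=\sum_{\mathcal G}\hat w_i^2\sigma_i^2\Big/\Big(\sum_{\mathcal G}\hat w_i\Big)^2.$$

**Lemma B.1.** Fix a block of dimension $k\ge6$ and a half with a common mean. Write $W,W'$ for its sums of precisions.

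(a) With probability at least $1-Ce^{-ck}$, some split with $m=2$ and $j\le C$ has $v_{\mathcal G_1}\le C/W$ and $v_{\mathcal G_2}\le C/W'$.

(b) Let $k\to\infty$ and $\max_iw_i/W\to0$. For fixed $m$ and $j=0$, every group has $v_{\mathcal G}=(1+o_P(1))m/W$.

*Proof.* Take the mean to be zero and $w_1\ge w_2\ge\cdots$. Write $\|Y_i'\|^2=kQ_i/w_i$ and $\tilde w_i=k\hat w_i$.

Apply Propositions 3.1 and 3.2(a) in dimension $k$ with $r^2=Ck/W'$, for which $\Lambda_A(r)\ge\log(1+C)$. For large $C$, with probability at least $1-2e^{-k}$, the set $\mathcal C_A$ contains zero and lies in the ball of radius $r$. On this event,
$$\big(\sqrt{Q_i}+\sqrt{Cw_i/W'}\big)^{-2}\le\tilde w_i/w_i\le1/Q_i.\tag{B.1}$$

(a) Put $w_i^*=\min(w_i,W')$, so that $\tilde w_i\ge cw_i^*/(1+Q_i)$. Use Lemma A.2, Minkowski's inequality in $L^{k/6}$ and $L^k$, and Markov's inequality. With probability at least $1-Ce^{-ck}$,
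$$c\le Q_1\le C,\qquad\sum_{i\ge2}w_iQ_i^{-2}\le CW',\qquad\sum_Pw_i^*Q_i\le C\sum_Pw_i^*,$$
both for the set $P$ of odd indices and for the set of even indices.

Each of these sets has $\sum_Pw_i^*\ge W'/2$. Jensen's inequality gives $\sum_P\tilde w_i\ge cW'$ for both. Consequently, deleting any one node leaves $\tilde w$-weight at least $cW'$. Both groups of the split $j=0$ then have weight at least $cW'$, since each carries at least half of what remains after deleting the heaviest node.

By (B.1), any group of weight at least $cW'$ satisfies
$$v_{\mathcal G}\le\frac{CW'+C\tilde w_1\mathbf 1\{1\in\mathcal G\}}{(\sum_{\mathcal G}\tilde w_i)^2}\le\frac C{W'}.$$
If $w_1\le W'$, then $W\le2W'$ and $j=0$ works. Otherwise $\tilde w_1\ge cW'$, while $\sum_{i\ge2}\tilde w_i\le CW'$ by Cauchy–Schwarz. So node 1 has rank $j\le C$. That split has $v_{\mathcal G_1}=1/w_1\le2/W$ and $v_{\mathcal G_2}\le C/W'$.

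(b) Both bounds in (B.1) tend to one in $L^2$, uniformly in $i$. Hence $\sum_iw_i(\tilde w_i/w_i-1)^2=o_P(W)$. By Cauchy–Schwarz, $\sum_{\mathcal G}\tilde w_i$ and $\sum_{\mathcal G}\tilde w_i^2/w_i$ both equal $\sum_{\mathcal G}w_i+o_P(W)$, uniformly over subsets $\mathcal G$. The weights of the $m$ groups differ by at most $\max_i\tilde w_i=o_P(W)$. Each is therefore $(1+o_P(1))W/m$, which gives the claim. ∎

**Proof of Theorem 3.4.** Write $r=\|\delta\|$, $\mathcal K=\mathcal K(r)$ and $\Lambda_*=\min_\pm\Lambda_\pm(r)$. It suffices to show that, for $\mathcal K\ge48C_1$,
$$\mathbb P\{\max(R_{\rm pot},R_{\rm dir})<c\mathcal K-C\}\le Ce^{-c\mathcal K}.\tag{B.2}$$

*Case $\Lambda_*\ge4C_1$.* Every $\theta$ is at distance at least $r/2$ from one of $\mu_\pm$, and $\Lambda_\pm(r/2)\ge\Lambda_*/4$. Proposition 3.2(a) and $E_\pm\ge1/4$ give $R_{\rm pot}\ge c_1d\Lambda_*/4-\log4$, except with probability $2e^{-c_1d\Lambda_*/4}$. Since $\mathcal K\le d\Lambda_*$, (B.2) follows.

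*Case $\Lambda_*<4C_1$.* Now $d\ge\mathcal K/(4C_1)\ge12$. Take $B=m=2$, and choose $b$ so that the remaining coordinates $\delta''$ have $\|\delta''\|^2\ge r^2/2$. Condition on the $Y_i'$ and take the splits from Lemma B.1(a). Then $X_g=\delta''+\sqrt{v_g}Z_g$ with independent standard Gaussian $Z_g$. The numbers $s_g=\min\{1,\|\delta''\|^2/(pv_g)\}$ satisfy
$$s_1\ge c\min\{1,r^2W_-/d,r^2W_+/d\},\qquad s_2\ge c\min(1,\Lambda_*).$$
Thus $ps_1s_2\ge c\min(\mathcal K,d)\ge c\mathcal K$.

Rescale so that $\|\delta''\|=1$. Except with probability $2e^{-p/2}+e^{-ps_1/8}$, we have $\|X_g\|\le3/\sqrt{s_g}$ for both $g$, and $\langle X_1,\delta''\rangle\ge1/2$. Given such an $X_1$, the variable $\sqrt{v_2}\langle X_1,Z_2\rangle$ is centered Gaussian with variance at most $9/(ps_1s_2)$. It is below $-1/4$ with probability at most $e^{-ps_1s_2/288}$. Outside these events,
$$y=\langle U_1,U_2\rangle\ge\sqrt{s_1s_2}/36.$$
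Since $\psi(y)\ge y^2/8$ on $[0,1]$ and the design has bounded penalty, (B.2) follows. ∎

**Proof of Theorem 3.5.** We may assume $\gamma\le2$. Passing to subsequences, we may also assume that $L/d\to\infty$ or that $L/d$ is bounded.

*Case $L/d\to\infty$.* Put $z_\pm(\theta)^2=qW_\pm\|\theta-\mu_\pm\|^2/(2dL)$. By (3.2), every $\theta$ satisfies
$$z_-(\theta)^2+z_+(\theta)^2\ge\frac{qJ\|\delta\|^2}{2dL}\ge\gamma.$$
For fixed $z>0$, take $r^2=2dLz^2/(qW_\pm)$. By (3.3), $\max_{A_\pm}r^2w_i/d\to0$ and $\Lambda_\pm(r)\sim2z^2L/q\to\infty$. Proposition 3.2(b) gives
$$\inf\{\log E_\pm(\theta):z_\pm(\theta)\ge z\}\ge(z^2-o_P(1))L.$$
This also holds for $z=0$, since $E_\pm\ge1/4$.

Apply it on a fixed finite grid in $[0,2]$ containing both endpoints, and round $z_\pm(\theta)$ down to the grid. If the grid is fine enough, $R_{\rm pot}\ge(\frac{1+\gamma}2-o_P(1))L$. The test therefore rejects with probability tending to one.

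*Case $L/d$ bounded.* Now $d\to\infty$ and $s_0=\lambda/d$ is bounded. Fix large $B$ and $m$, take $j_\pm=0$, and choose $b$ with $\|\delta''\|^2\ge(1-1/B)\|\delta\|^2$. Then
$$s:=J\|\delta''\|^2/p\ge(1-1/B)\gamma s_0,$$
and (3.2) gives $ps\to\infty$ and $ps^2\to\infty$.

By Lemma B.1(b), the $X_g$ are conditionally independent $\mathcal N(\delta'',v_gI_p)$ with $v_g=(1+o_P(1))m/J$. For $g\ne g'$, the product $\langle X_g,X_{g'}\rangle$ has conditional mean $\|\delta''\|^2$ and variance $(v_g+v_{g'})\|\delta''\|^2+pv_gv_{g'}$. Chebyshev's inequality gives
$$\langle X_g,X_{g'}\rangle=(1+o_P(1))\frac{ps}J,\qquad\|X_g\|^2=(1+o_P(1))\frac{p(s+m)}J.$$
Hence $y=(1+o_P(1))(m-1)s/(s+m)$, and the last fraction increases with $s$.

Fix $\gamma'\in(1,\gamma)$. For large enough constants $B,m$, we have $\gamma'(1-1/B)>1$ and $\mathbb P(y\ge\gamma's_0)\to1$. On this event convexity gives $p\psi(y)\ge\gamma'(p/d)L$. Since $p/d\to1-1/B$, the penalty is constant and $L\to\infty$, the test rejects with probability tending to one. ∎

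**Proof of Proposition 3.6.** The cost is that of computing all distances. The level follows from the proof of Proposition 3.1.

With probability at least $1-Cn^2e^{-cd}$, every $\|Y_i'-Y_j'\|^2$ within a half is within ten percent of $k(\sigma_i^2+\sigma_j^2)$. In the labeling of Lemma B.1, $\tilde w_i$ is then within constant factors of $\min(w_i,w_2)$. So $v_{\mathcal G}\le C/\sum_{\mathcal G}\tilde w_i$, and deleting one node leaves weight at least $cW'$.

If $w_1<2W'$, take $j=0$. Otherwise $\sigma_1^2\le\sigma_2^2/2$. As $1.1\cdot\frac32<0.9\cdot2$, the shortest edge contains node 1, which thus has rank at most two. In both cases the conclusion of Lemma B.1(a) holds with $j\le2$.

The computation in the second case of Theorem 3.4 now gives (B.2) for $R_{\rm dir}$ alone, with $\min(\mathcal K,d)$ in place of $\mathcal K$ and an added failure probability $Cn^2e^{-cd}$. The condition on $d$ completes the proof. ∎

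## Appendix C. Minimum radius

In both proofs $\bar P_0$ is a mixture of null laws, so a valid test rejects under it with probability at most $\alpha$. The law $\bar P_1$ is a mixture of alternatives.

**Proof of Theorem 3.7.** By symmetry, assume $\Lambda:=\Lambda_+(r)\le\Lambda_-(r)$. Put $S=\min\{1,r^2W_-/d,r^2W_+/d\}$. Then $\mathcal K(r)=dS\Lambda$ and $S\ge\min(1,\Lambda)$.

Draw $\delta\sim\mathcal N(0,s^2I_d)$ with $s^2=6r^2/d$. Since $\mathbb EQ^{-1}\le3$, we have $\mathbb P(\|\delta\|\ge r)\ge1/2$. The test thus rejects under $\bar P_1$ with probability at least $1/4$. The data processing inequality gives $\mathrm{KL}(\bar P_1\|\bar P_0)\ge cL$. It remains to choose the mixtures so that this divergence is at most $C\mathcal K(r)$.

*Case $\Lambda\ge1/20$.* Let $\mu_-=0$. Under $\bar P_0$, let all means be zero and add $s^2$ to each variance in $A_+$. Then
$$\mathrm{KL}=\frac d2\Big\{\sum_{A_+}\log(1+s^2w_i)-\log(1+s^2W_+)\Big\}\le3d\Lambda\le60\,\mathcal K(r).$$

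*Case $\Lambda<1/20$.* Here $z:=s^2W_+'\le6(e^\Lambda-1)\le7\Lambda\le1/2$. Under both laws draw $\mu_-\sim\mathcal N(0,W_-^{-1}I_d)$, independently of $\delta$. Let $*$ be the node omitted from $A_+'$. Under $\bar P_0$, let all means equal $\mu_-$ and add $s^2$ to $\sigma_*^2$ only.

The coordinates are i.i.d., so consider one of them. The data $\mathcal D=((Y_i)_{i\in A_-},Y_*)$ have the same law under both mixtures, and in both we may write $Y_*=\mu_-+\delta+\sigma_*\xi_*$. The precision-weighted mean over $A_+'$ has noise variance $1/W_+'$. It is centered at $\mu_-$ under $\bar P_0$ and at $\mu_-+\delta$ under $\bar P_1$. The residuals about this mean are independent of it and of $\mathcal D$, and have the same law in both cases.

Put $v=1/(2W_-)$ and $u=v+s^2+\sigma_*^2$. Given $\mathcal D$, the two centers have variances
$$v_0=v(s^2+\sigma_*^2)/u,\qquad v_1=(v+s^2)\sigma_*^2/u,$$
so $|v_1-v_0|\le s^2$. Their conditional means differ by $\mathbb E[\delta\mid\mathcal D]$, which has second moment $s^4/u$.

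Let $\zeta=(v_1-v_0)/(v_0+1/W_+')$, so that $|\zeta|\le z$. Using the chain rule, $s^2/u\le12S$ and $z\le7S$, we obtain
$$\mathrm{KL}=\frac d2\Big\{\frac{s^4/u}{v_0+1/W_+'}+\zeta-\log(1+\zeta)\Big\}\le\frac d2(12Sz+z^2)\le67\,\mathcal K(r).\qquad∎$$

**Proof of Theorem 3.8.** Choose $\Gamma'>\Gamma$ that still satisfies the hypothesis, and take $\mu_\pm=\pm\delta/2$. We construct mixtures with two properties under $\bar P_1$:

- $J\|\delta\|^2\ge\Gamma\lambda$ with probability tending to one;
- $\log(d\bar P_1/d\bar P_0)\le\kappa L$ with probability tending to one, for some fixed $\kappa<1$.

The average power is then at most $\alpha e^{\kappa L}+o(1)\to0$, which yields the required alternatives.

*Growing $d$.* Take $\sigma_i=1$, zero means under $\bar P_0$, and $\sqrt J\delta\sim\mathcal N(0,sI_d)$ with $s=\Gamma'\lambda/d$. The first property is the law of large numbers. Under $\bar P_1$, the log likelihood ratio is distributed as $\frac12\{s\chi_d^2-d\log(1+s)\}$. Its mean is $d\psi(s)\le\Gamma'L$, where $\Gamma'<1$. Its variance is $ds^2/2=o(L^2)$ by (3.2). This gives the second property.

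*Fixed $d$.* Now $\lambda\sim2L$. Under both mixtures draw the $\sigma_i^2$ independently and uniformly from $[1,\bar v]$. Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$. The noise then has density $f=\Phi/(\bar v-1)$, where $\Phi=\int_1^{\bar v}\varphi_v\,dv$. Put
$$\bar w=\mathbb Ew_i=\frac{\log\bar v}{\bar v-1},\qquad\iota=\frac1d\int\frac{\|\nabla f\|^2}f.$$
The heat equation gives $\Delta\Phi=2(\varphi_{\bar v}-\varphi_1)$. Integration by parts therefore gives
$$\frac\iota{\bar w}=\frac2{d\log\bar v}\int(\varphi_1-\varphi_{\bar v})\log\Phi.$$
For $\bar v\ge2$,
$$\frac{\bar v}2(2\pi\bar v)^{-d/2}e^{-\|x\|^2/\bar v}\le\Phi(x)\le\bar v^{(1-d/2)_+}\log\bar v.$$
It follows that $\limsup_{\bar v\to\infty}\iota/\bar w\le(d-2)_+/d$. Fix $\bar v$ with $\Gamma'\iota/\bar w<1$.

Take zero means under $\bar P_0$, and $\|\delta\|^2=4\Gamma'L/(n\bar w)\to0$ under $\bar P_1$. Since $J=(1+o_P(1))n\bar w/2$, the first property holds.

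Differentiating the mixture gives $\|\nabla\log f(x)\|\le\|x\|$ and $\|\nabla^2\log f(x)\|\le1+\|x\|^2$. Let $X\sim f$ and $h\to0$. By Taylor's formula and dominated convergence, $\log f(X)-\log f(X+h)$ has mean $(1+o(1))\iota\|h\|^2/2$ and variance $O(\|h\|^2)$.

The log likelihood ratio is a sum of $2n$ independent such terms with $h=\pm\delta/2$. Its mean is $(1+o(1))\Gamma'L\iota/\bar w$ and its variance is $O(L)$. This gives the second property. ∎
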